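# Well-Conditioned Admissibility Margins of Ellipsoids Can Be Computed to Any Accuracy in Polynomial Time in Moderately Loaded AC Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of power injections is admissible for an electrical state if every continuous trajectory from that state remains secure and non-singular while the injections remain in the set. The known polynomial-time tests for general AC grids are sufficient conditions only. We consider grids with one slack bus and $PQ$ buses, and ellipsoids centered at the initial injection. In two settings, we compute the largest admissible radius to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

In the first setting, the ellipsoid has arbitrary rank and correlations. We assume that a standard solvability condition holds with a fixed reserve over the radii considered, and that the radius has bounded sensitivity to the security limits. The degree of the polynomial depends on these two bounds. In the second setting, every bus that injects power has an independent circular error. Both assumptions then follow from the voltage limits and a bound on the initial loading. Around zero load, this covers every grid with voltage limits within $\pm20\%$.

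The Euclidean shape is essential. Even around zero load and with arbitrarily narrow voltage limits, the problem is NP-hard for products of squares and for $\ell_p$ balls with any rational $p>2$.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $N$, $Z$, $w$ | Number of $PQ$ buses, impedance matrix, zero-load voltages |
| $v,i,s$ | Nodal voltages, currents and power injections; $^\circ$ marks initial values |
| $x,y$ | Scaled voltage and current deviations |
| $\mathcal S_\kappa$, $\kappa^*$ | Uncertainty set of radius $\kappa$, admissibility margin |
| $q$, $h=\pm\lvert q\rvert$ | A monitored phasor and its constrained magnitude |
| $W(\kappa)$ | Worst value of $h$ over $\mathcal S_\kappa$ |
| $\theta,m,G$ | Bounds on initial loading, voltage sensitivity and sensitivity of $q$ |
| $\circ$, $\bar{\ \cdot\ }$, $\jmath$ | Entrywise product, conjugation, imaginary unit |

## I. Introduction

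### A. Background

A microgrid controller knows the power injections only up to an uncertainty set. It needs a guarantee that the grid will neither violate a limit nor reach a singular state. One injection can have several secure load-flow solutions, so this guarantee must refer to the present state of the grid.

Wang, Stai and Le Boudec [1], building on [2], formalized the guarantee as *admissibility*. They gave a test for products of polygons, based on semidefinite relaxations. The test is nearly tight in their examples, but it is inconclusive when it fails. They single out the Euclidean ball as a set for which their method becomes impractical, because it couples all buses.

Other certificates are also one-sided. They include fixed-point conditions [3]–[5], inner approximations by polynomial optimization [6], and convex restrictions for ellipsoidal uncertainty [7]. Recent work resorts to sampling to certify security regions [8]. Since AC feasibility is strongly NP-hard [9], some conservatism may seem unavoidable.

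One exact tool is available. By Polyak's principle [10], [11], a smooth regular map sends a sufficiently small ball to a convex set. This principle requires the curvature of the map, multiplied by the radius, to be smaller than its first derivative. It gives no information beyond that radius.

We ask when the conservatism can be removed in polynomial time. The answer reverses the ranking suggested by [1]: ellipsoids are tractable under conditions in which products of polygons are NP-hard.

### B. Main Contributions

1) In Section III, we give a test for arbitrary ellipsoids. Correlated errors, purely active errors and exactly known loads are all allowed. The test requires a solvability condition (Assumption 1), under which it is always sound. If the margin is also well conditioned (Definition 2), the test finds it to any accuracy in polynomial time (Theorem 2). The curvature may exceed the gradient by any fixed factor, and no convexity is used.

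2) For independent circular errors, we derive both hypotheses from the voltage limits and the initial loading (Theorem 3). No condition on size, topology or impedances remains. For the ball considered in [1] and the zero-load initial state, it suffices that the voltage limits lie within $\pm20\%$.

3) In Section IV, we prove that these results fail for squares and for $\ell_p$ balls with $p>2$, unless P = NP. We also prove that the conditioning hypothesis cannot be dropped from Theorem 2.

The method rests on two properties of load flow over an ellipsoid. The gradients of a monitored quantity can be covered by polynomially many small balls. Its Hessian has only a bounded number of significant eigenvalues.

To prove these properties, we use Maurey's sampling argument [12], the perceptron argument [13], and the $\pi/2$ form of Grothendieck's inequality [14]. Similar coverings give fixed-accuracy approximations of operator norms in [15], and a small number of non-convex directions is exploited for quadratic programs in [16]. To our knowledge, the two properties are new for load flow, as is their combination into an algorithm polynomial in $\log(1/\varepsilon)$.

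## II. Grid Model and Theoretical Foundations

### A. Grid Model

We use the model of [1]:
$$v=w+Zi,\qquad s=v\circ\bar i,\qquad Z=Y_{LL}^{-1}.$$
Branch currents are affine functions of $v$. A state is *secure* if $V_j^{\min}<|v_j|<V_j^{\max}$ at every $PQ$ bus and $|i_{jk}|<I_{jk}^{\max}$ on every branch. It is *non-singular* if the real Jacobian of $v\mapsto s$ is invertible. Our algorithms use only these equations, so they also apply to multi-phase grids with wye-connected $PQ$ devices.

Fix a secure and non-singular initial state $v^\circ$. Put
$$y_k=v_k^\circ\,\overline{(i_k-i_k^\circ)},\qquad x_j=\frac{v_j}{v_j^\circ}-1,\qquad A_{jk}=\frac{Z_{jk}}{v_j^\circ\,\overline{v_k^\circ}}.$$
The load-flow equations become
$$x=A\bar y,\qquad s-s^\circ=y+(s^\circ+y)\circ A\bar y. \tag{1}$$

Each security constraint has the form $h<h^{\max}$, where $h=\pm|q|$ and $q=q^\circ+c^T\bar y$. The minus sign occurs only for lower voltage limits. All input data have rational real and imaginary parts.

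### B. The Admissibility Margin

**Definition 1** (after [1]). A compact set $\mathcal S\ni s^\circ$ is *admissible* if every continuous path of states that starts at $v^\circ$ and has all its injections in $\mathcal S$ consists of secure, non-singular states.

For $T\in\mathbb C^{N\times d}$, let
$$\mathcal S_\kappa=\{s^\circ+T\xi:\ \xi\in\mathbb R^d,\ \|\xi\|_2\le\kappa\},\qquad \kappa^*=\sup\{\kappa:\mathcal S_\kappa\text{ is admissible}\}.$$

Let $\mathcal U$ be the set of buses $k$ for which $s_k^\circ$ or the $k$-th row of $T$ is nonzero. Let $X$ be the real vector space of complex vectors supported on $\mathcal U$. A norm on $X$ is *absolute* if $\|x\circ y\|_X\le\|x\|_\infty\|y\|_X$ for all $x$ and $y$.

**Assumption 1.** Rational numbers $\theta\ge0$ and $m,\bar\kappa>0$ are given, together with a rational $G>0$ for each constraint. For some absolute norm, and for all $\xi$ and all $y\in X$,
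$$\|T\xi\|_X\le\|\xi\|_2,\quad \|A\bar y\|_\infty\le m\|y\|_X,\quad \|s^\circ\circ A\bar y\|_X\le\theta\|y\|_X,\quad |c^T\bar y|\le G\|y\|_X .$$
Moreover, for a fixed rational reserve $\gamma>0$,
$$\theta+2\sqrt{m\bar\kappa}\le1-\gamma. \tag{2}$$

The algorithm uses these numbers but never evaluates the norm. For weighted $\ell_2$ or $\ell_\infty$ norms, they are given by elementary matrix norms.

*Remark 1.* One may always take
$$\theta=\max_j\sum_k|A_{jk}s_k^\circ|,\qquad m=\max_j\max_{\|\xi\|_2\le1}\sum_k|A_{jk}(T\xi)_k|.$$
The corresponding unit ball is the convex hull of the vectors dominated entrywise by $(m/\theta)|s^\circ|$ (omitted if $s^\circ=0$) or by some $|T\xi|$ with $\|\xi\|_2\le1$. With this choice, (2) is a solvability condition of the form used in [4].

### C. Theoretical Foundations

All proofs are in the Appendix. The first proposition is the usual contraction argument [3], [4].

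**Proposition 1.** *Under Assumption 1, for each $s$ with $\|s-s^\circ\|_X\le\bar\kappa$, equation (1) has exactly one solution with $\|y\|_X\le\sqrt{\bar\kappa/m}$. This solution is non-singular, is $(1/\gamma)$-Lipschitz in $s$, and satisfies $\|x\|_\infty<1/2$. Every continuous path from $v^\circ$ with such injections consists of these solutions.*

We may therefore regard $q$ and $h$ as functions of $\xi$. Define
$$W(\kappa)=\max_{\|\xi\|_2\le\kappa}h(\xi).$$
For $\kappa\le\bar\kappa$, the set $\mathcal S_\kappa$ is admissible exactly when $W(\kappa)<h^{\max}$ for every constraint. Computing $W$ is a non-convex problem in $d$ variables.

Fix one constraint and one radius $0<\kappa\le\bar\kappa$. We normalize as follows.

- For a voltage constraint at bus $j$, decrease $G$ if necessary so that $G\le2m|v_j^\circ|$.
- Replace $T$, $\|\cdot\|_X$, $m$, $q$ by $\kappa T$, $\|\cdot\|_X/\kappa$, $m\kappa$, $q/(G\kappa)$.
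- Replace $\gamma$ by $\gamma/3$, put $\rho=(1-\gamma-\theta)/2$, and increase $m$ to $\rho^2$.

We then have
$$\kappa=G=1,\qquad m=\rho^2,\qquad \theta+2\rho=1-\gamma,\qquad \gamma\le\rho\le\tfrac12. \tag{3}$$
For voltage constraints, $|q|\ge1$ on the unit ball. Write $q=q_1+\jmath q_2$ with $q_1,q_2$ real. The letter $C$ denotes constants that depend only on $\gamma$.

**Proposition 2.** *Under (3), for $i=1,2$:*

1. *The function $q_i-q_i(0)$ extends holomorphically to the points of $\mathbb C^d$ within distance $\gamma/2$ of the real unit ball. There, the function and its first three derivatives have norm at most $C$.*
2. *At real points of this set, $q_i$ and its first two derivatives can be evaluated to $b$ bits in time polynomial in the input length and $b$.*
3. *At real points of this set, the Frobenius norm of $\nabla^2q_i$ is at most $C$.*

**Proposition 3.** *Under (3), for every fixed $\eta>0$, one can compute in polynomial time a list of vectors such that each $\nabla q_i(\xi)$ with $\|\xi\|_2\le1$ lies within Euclidean distance $\eta$ of a listed vector.*

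Covering the unit ball itself requires exponentially many small balls. A worst case with nonzero gradient, however, is parallel to its own gradient. Proposition 3 therefore confines it to polynomially many cells, provided that the gradient is not too small. By Proposition 2, only boundedly many directions in each cell need a global search.

## III. A Polynomial-Time Method

### A. Steps of the Method

Fix a rational $t\in(0,\frac12]$ and put $M=t^{-2}$. Let $\mathcal K$ be the set of points of the unit ball that satisfy
$$\xi=z_1\nabla q_1(\xi)+z_2\nabla q_2(\xi)\quad\text{for some }z\in[-M,M]^2. \tag{4}$$
This set contains $0$. Define $V(r)=\max\{h(\xi):\xi\in\mathcal K,\ \|\xi\|_2\le r\}$.

---

**Method**

**(Step 1)** Use Proposition 3 to list approximations of all solutions $(\xi,z)$ of (4).

**(Step 2)** Near each listed point, keep the directions in which the Hessians are large, and eliminate the other directions from (4) by a contraction. Optimize globally over the remaining variables. This gives $V(1)$ and $V(1-t)$ to the required accuracy.

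**(Step 3)** Return $\max\{V(1),\,V(1-t)+C_0t^2\}$, rounded upward. Here $C_0$ is the constant of Theorem 1.

---

**Proposition 4.** *Under (3), for fixed $\gamma$ and $t$ and for rational $r\in[\frac12,1]$, Steps 1 and 2 compute $V(r)$ within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

### B. Accuracy and Computational Complexity

We now return to the original units.

**Theorem 1.** *For each $\gamma>0$ there is a constant $C_0$ with the following property. For every fixed $t$, under Assumption 1 and for $0<\kappa\le\bar\kappa$, the method returns a number $\widehat W$ such that*
$$W(\kappa)\le\widehat W\le\max\{W(\kappa),\ W((1-t)\kappa)+C_0t^2G\kappa\}+\varepsilon. \tag{5}$$
*Its running time is polynomial in the input length and $\log(1/\varepsilon)$.*

The second term of the maximum gives up an amount of order $t$ in radius and adds only an amount of order $t^2$ in value. When $W$ grows at a definite rate, a fixed small $t$ makes this term irrelevant. The only remaining error is then $\varepsilon$.

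**Definition 2.** Put $\kappa^\flat=\min(\kappa^*,\bar\kappa)$. The margin is *$\tau$-conditioned* if every constraint satisfies
$$h^{\max}-W(\kappa)\ge\tau G\,(\kappa^\flat-\kappa)\qquad\text{for }0\le\kappa\le\kappa^\flat .$$

In other words, tightening each limit by $\eta G$ reduces the margin by at most $\eta/\tau$.

**Theorem 2.** *Fix $\gamma,\tau>0$. There is a deterministic algorithm, polynomial in the input length and $\log(1/\varepsilon)$, that under Assumption 1 returns a radius $\kappa^-$ for which $\mathcal S_{\kappa^-}$ is admissible. If the margin is $\tau$-conditioned, then*
$$\kappa^-\ge\min(\kappa^*,\bar\kappa)-\varepsilon .$$

### C. When the Voltage Limits Imply the Assumptions

Consider *independent circular errors*, that is, weights $\sigma_k>0$ for $k\in\mathcal U$ and
$$\mathcal S_\kappa=\Big\{s\in X:\ \sum_{k\in\mathcal U}|s_k-s_k^\circ|^2/\sigma_k^2\le\kappa^2\Big\}. \tag{6}$$
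Buses outside $\mathcal U$ inject no power. Define
$$\theta=\big\|\operatorname{diag}(s^\circ/\sigma)\,A_{\mathcal U\mathcal U}\operatorname{diag}(\sigma)\big\|_2,\qquad 
\delta=\max_j\min\Big\{\frac{V_j^{\max}}{|v_j^\circ|}-1,\ 1-\frac{V_j^{\min}}{|v_j^\circ|}\Big\}.$$
If all voltage limits lie in $[1-\Delta,1+\Delta]$, then $\delta\le\Delta$.

**Theorem 3.** *For the sets (6), the following tasks take time polynomial in the input length and $\log(1/\varepsilon)$. The degree of the polynomial is an absolute constant.*

1. *Computing $\kappa^*$ within $\varepsilon$, provided that*
$$\theta\le\tfrac12,\qquad \delta(1+\theta+\delta)\le\tfrac6{25}(1-\theta)^2. \tag{7}$$
2. *Given $\kappa$, correctly reporting either that $\mathcal S_\kappa$ is admissible or that $\mathcal S_{\kappa+\varepsilon}$ is not, provided that $0\in\mathcal S_\kappa$ and the voltage limits lie within $\pm12.5\%$.*

Condition (7) holds in each of the following cases.

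| Voltage limits within | Initial loading |
|---|---|
| $\pm20\%$ | $\theta=0$ (zero load) |
| $\pm10\%$ | $\theta\le0.25$ |
| $\pm5\%$ | $\theta\le0.44$ |

The theorem does not assume that the uncertainty is small. Its proof shows that some voltage reaches a limit before condition (2) can fail.

*Remark 2.* Suppose that $Z$ is symmetric and that $\sigma_k^2$ is proportional to an installed capacity $r_k\ge|s_k^\circ|$, as for aggregates of independent devices. The matrix defining $\theta$ is then dominated entrywise by the symmetric matrix $(\sqrt{r_j}\,|A_{jk}|\sqrt{r_k})$, which is similar to $(|A_{jk}|r_k)$. Hence $\theta\le\max_j\sum_k|A_{jk}|r_k$. This is the largest first-order relative voltage change that the installed capacities can produce.

### D. Implementation Issues

The list in Proposition 3 has $(4N+1)^{O(\eta^{-2}\log(1/\eta))}$ elements, and the proof requires a small constant $\eta$. The degree of the polynomial is therefore large. Theorems 1–3 are complexity results, and we report no numerical experiments.

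For the sets (6), the enumeration can often be avoided. Suppose that $\theta<1$ and $\delta(1+\theta+\delta)<(1-\theta)^2/6$, as for $(\delta,\theta)=(0.1,1/8)$ or $(0.05,1/3)$. Appendix G shows that, for every $\kappa\le\kappa^*$ and every nonconstant $f=\operatorname{Re}(\omega q)$, the iteration
$$\xi\leftarrow\kappa\,\nabla f(\xi)/\|\nabla f(\xi)\|_2$$
is a contraction whose fixed point maximizes $f$ globally. This is Polyak's regime [10]. Each step needs one load flow and one linear solve.

## IV. Limits of Tractability

For zero initial load, write $s_k=\sigma_k\xi_k$ with $\xi\in\mathbb C^{\mathcal U}$. We replace the Euclidean ball in (6) by other shapes and define $\kappa^*$ as before.

**Theorem 4.** *Fix $\Delta\in(0,\frac15]$. Consider grids with no shunts, with nonnegative line resistances and reactances, and with bus-dependent voltage limits in $[1-\Delta,1+\Delta]$. Unless P = NP, the following hold.*

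1. *For zero initial load and the squares $|\operatorname{Re}\xi_k|,|\operatorname{Im}\xi_k|\le\kappa$, no polynomial-time algorithm approximates $\kappa^*$ within a factor $1+c\Delta$. Here $c>0$ is an absolute constant.*
2. *Let $p>2$ be rational, or let $p=\infty$. For zero initial load and the balls $\|\xi\|_p\le\kappa$, no algorithm computes $\kappa^*$ within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*
3. *No such algorithm exists for general ellipsoids under Assumption 1 alone, even with $\gamma=\frac12$ and $\kappa^*<\bar\kappa$.*

The instances in parts 1 and 2 satisfy (7). They differ from those of Theorem 3 only in the shape of the uncertainty set. The squares satisfy the polygon assumption of [1], so a loss of order $\Delta$ is unavoidable for polynomial-time tests in that setting.

## V. Conclusions

For ellipsoidal uncertainty, admissibility can be tested in polynomial time with exponentially small conservatism, under a solvability condition and a conditioning bound. For independent circular errors, ordinary voltage limits and moderate initial loading imply both. Among $\ell_p$ balls with $p\ge2$, only the Euclidean ball allows such a result, unless P = NP. Our results do not cover $PV$ buses or margins determined by voltage collapse.

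## Appendix

### A. Proof of Proposition 1

Put $R=\sqrt{\bar\kappa/m}$. The map $y\mapsto s-s^\circ-(s^\circ+y)\circ A\bar y$ sends the ball of radius $R$ in $X$ into the ball of radius
$$\bar\kappa+\theta R+mR^2\le(1-\gamma)R .$$
Its derivative is $-K$, where
$$Ku=x\circ u+(s^\circ+y)\circ A\bar u,\qquad \|K\|\le\theta+2mR\le1-\gamma .$$
The contraction principle gives existence, uniqueness and the Lipschitz bound. Also, $\|x\|_\infty\le mR<1/2$.

The Jacobian of (1) is $J=I+K$. For $k\notin\mathcal U$, its $k$-th component is $(1+x_k)u_k$. A kernel vector thus belongs to $X$, and it vanishes because $\|K\|<1$.

Finally, consider a continuous path from $v^\circ$. While $\|x\|_\infty<1$, the equation $s_k=0$ forces $y_k=0$ for $k\notin\mathcal U$. Any solution in the ball of radius $R$ has norm at most $(1-\gamma)R$. The set of times at which $y\in X$ and $\|y\|_X\le R$ is therefore open, closed and nonempty. It is the whole time interval. ∎

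### B. Proof of Proposition 2

*Part 1.* Replace $\bar y$ by an independent variable $y'$:
$$y=T\xi-(s^\circ+y)\circ Ay',\qquad y'=\bar T\xi-(\bar s^\circ+y')\circ\bar Ay .$$
An absolute norm is invariant under conjugation. Suppose that $\|\operatorname{Re}\xi\|_2+\|\operatorname{Im}\xi\|_2<1+\gamma$. On the set $\|y\|_X,\|y'\|_X\le1/\rho$, the right-hand sides have Lipschitz constant at most $1-\gamma$ and norm at most
$$2+\gamma+\theta/\rho=(1-\gamma+\gamma\rho)/\rho\le1/\rho .$$
The fixed-point iterates converge uniformly, so the solution is holomorphic and bounded by $1/\gamma$. For real $\xi$, uniqueness gives $y'=\bar y$. The functions $q_i-q_i(0)$ are bounded linear functions of $(y,y')$. Cauchy's estimates give part 1.

*Part 2.* For $\|x\|_\infty\le\rho$, define the real-linear maps
$$L_xu=u+x\circ u+s^\circ\circ A\bar u,\qquad B_x\xi=A\,\overline{L_x^{-1}T\xi}.$$
We have $\|L_x^{-1}\|\le1/(1-\theta-\rho)=1/(\rho+\gamma)$. Since $\rho/(\rho+\gamma)\le1/(1+2\gamma)$, it follows that
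$$\|B_x\xi\|_\infty\le\frac{\rho^2\|\xi\|_2}{\rho+\gamma},\qquad 
\|(B_x-B_{x'})\xi\|_\infty\le\frac{\|x-x'\|_\infty\|\xi\|_2}{(1+2\gamma)^2}. \tag{8}$$

By (1), the load-flow solution satisfies $y=L_x^{-1}T\xi$ and $x=B_x\xi$. For $\|\xi\|_2\le1+\gamma$, the map $x\mapsto B_x\xi$ is a contraction of the ball $\|x\|_\infty\le\rho$ into its interior. Iterating with rounding gives $x$, and hence $q$, to $b$ bits in $O(b)$ steps of rational linear algebra. Finite differences give the derivatives, with errors controlled by part 1.

*Part 3.* Write $q_i=q_i(0)+\lambda_0(y)$, where $\lambda_0$ is a real-linear functional of norm at most $1$. Put $D=J^{-1}T$ and $\lambda=\lambda_0J^{-1}$. Both have norm at most $1/\gamma$. Write $\lambda(u)=\operatorname{Re}\sum_k\lambda_ku_k$. Because the norm is absolute,
$$\sum_k|\lambda_ku_k|\le\|u\|_X/\gamma. \tag{9}$$
Differentiating (1) twice gives $\nabla^2q_i[a,b]=-\varphi(a,b)-\varphi(b,a)$, where
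$$\varphi(a,b)=\operatorname{Re}\sum_k\lambda_k(Da)_k\,(A\,\overline{Db})_k .$$
Split each product into real and imaginary parts. This gives $\varphi(a,b)=\sum_l\langle f_l,a\rangle\langle g_l,b\rangle$, with
$$\sum_l|\langle f_l,a\rangle|\le C\|a\|_2,\qquad\|g_l\|_2\le C .$$
After absorbing the lengths of the $g_l$ into the $f_l$, we may take the $g_l$ to be unit vectors.

For a positive semidefinite matrix $(P_{ll'})$ and unit vectors $g_l$, the $\pi/2$ inequality [14] states that
$$\sum_{l,l'} P_{ll'}\langle g_l,g_{l'}\rangle\le\frac\pi2\max_{e_l=\pm1}\sum_{l,l'} P_{ll'}e_le_{l'} .$$
Take $P_{ll'}=\langle f_l,f_{l'}\rangle$. The left side is $\|\varphi\|_F^2$. The maximum on the right is $\max\|\sum_le_lf_l\|_2^2\le C^2$. ∎

### C. Proof of Proposition 3

Choose a small rational $\eta'\le\gamma/4$, and fix $\xi$ in the unit ball.

*A linear step.* For a given $x'$, the map $B_{x'}$ has $2N$ real rows $b_l$, each of norm at most $1$. Start from $\xi'=0$. Whenever $|\langle b_l,\xi-\xi'\rangle|>\eta'$, add $\pm\eta'b_l$ to $\xi'$, using the sign of the inner product. Each update decreases $\|\xi-\xi'\|_2^2$ by at least $\eta'^2$. After at most $\eta'^{-2}$ updates,
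$$\|B_{x'}(\xi-\xi')\|_\infty\le2\eta' .$$
At most $(4N+1)^{\eta'^{-2}}$ vectors $\xi'$ can arise in this way. They can be listed without knowing $\xi$.

*Covering the voltages.* Put $x_0=0$ and $x_{n+1}=B_{x_n}\xi_n$, where $\xi_n$ is obtained from the linear step with $x'=x_n$. By (8),
$$\|x_{n+1}\|_\infty\le\frac{\rho^2}{\rho+\gamma}+2\eta'\le\rho,\qquad
\|x_{n+1}-x\|_\infty\le\frac{\|x_n-x\|_\infty}{(1+2\gamma)^2}+2\eta' .$$
After $C\log(1/\eta')$ rounds, we reach a vector $\hat x$ with $\|\hat x-x\|_\infty\le C\eta'$. Enumerating all choices in all rounds lists such an $\hat x$ for every $\xi$.

*Covering the gradients.* We have $Ju=L_xu+y\circ A\bar u$. Applying $\lambda J=\lambda_0$ to $u=L_x^{-1}Ta$ gives
$$\langle\nabla q_i,a\rangle=\lambda(Ta)=\lambda_0(L_x^{-1}Ta)-\operatorname{Re}\sum_k\lambda_ky_k(B_xa)_k .$$
By (9), $\sum_k|\lambda_ky_k|\le\gamma^{-2}$. Replacing $x$ by $\hat x$ in $L_x$ and $B_x$ changes this linear function of $a$ by at most $C\eta'$ in norm.

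After the replacement, the first term is known. The second is $2\gamma^{-2}$ times a convex combination of the signed real rows of $B_{\hat x}$. Draw $n=\lceil\eta'^{-2}\rceil$ signed rows independently, with the convex weights as probabilities. Their average has mean squared error at most $1/n$, so some such average has error at most $\eta'$.

List all these averages for all $\hat x$, and take $\eta'=\eta/C$. For fixed $\eta$, the number of rounds is constant and the list has polynomial size. ∎

### D. Proof of Proposition 4

Here $C'$ denotes constants that depend only on $\gamma$ and $M$. Write $\Theta(\xi,z)$ for the right side of (4). The constant $\eta$ is chosen below.

*Step 1.* Combine Proposition 3 with a grid in $z$. This gives polynomially many rational pairs $(\hat\xi,\hat z)$ such that every solution $(\xi,z)$ of (4) in the unit ball is within $\eta$ of a listed pair. Such a pair satisfies
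$$\|\hat\xi\|_2\le1+\eta,\qquad\|\Theta(\hat\xi,\hat z)-\hat\xi\|_2\le C'\eta .$$
Discard the pairs that fail these tests, allowing a factor of two in the second test for numerical error.

*Step 2: elimination.* Fix a remaining pair. By the Frobenius bound, each $\nabla^2q_i(\hat\xi)$ has at most $(32MC)^2$ eigenvalues of modulus above $1/(32M)$. Approximate diagonalization therefore gives a rational subspace $E$, of dimension at most $C'$, such that
$$\|P\,\nabla^2q_i(\hat\xi)\,P\|\le\frac1{16M},\qquad i=1,2 .$$
Here $P$ is the orthogonal projector onto $E^\perp$. On $E$, use coordinates in a rational orthogonal basis whose vectors have lengths in $[\frac12,1]$.

Choose a constant $r_1\le\gamma/8$ so that both Hessians vary by at most $1/(16M)$ on the complex ball of radius $2r_1$ about $\hat\xi$. For $a$ in the complexification of $E$, consider the map
$$u\mapsto P\big(\Theta(\hat\xi+a+u,z)-\hat\xi\big) \tag{10}$$
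on the ball $\|u\|_2\le r_1$ of the complexification of $E^\perp$. If $\|a\|_2\le r_1$ and $|z_i|\le2M$, its Lipschitz constant is at most $2\cdot2M/(8M)=1/2$.

Let $(a,z)$ range over the complex polydisc of radius $r_2$ about $(0,\hat z)$. The value of (10) at $u=0$ has norm at most $C'(\eta+r_2)$. Choose the constant $r_2$ small enough, and set $\eta=r_2/20$. Then the preceding restrictions on $a$ and $z$ hold, and this norm is at most $r_1/2$. This order of choices is valid because $r_1$, $C'$ and the bound on $\dim E$ do not depend on $\eta$.

The map (10) now has a unique fixed point $u(a,z)$. Put
$$\Xi(a,z)=\hat\xi+a+u(a,z).$$
This function is bounded and holomorphic on the polydisc, and real at real arguments. At real arguments, it can be evaluated to $b$ bits in polynomial time by iterating (10).

Suppose that $(\xi,z)$ solves (4) and is within $\eta$ of $(\hat\xi,\hat z)$. Decompose $\xi-\hat\xi=a+u$ along $E$ and $E^\perp$. Then $u$ is a fixed point of (10), so $\xi=\Xi(a,z)$. Moreover, $(a,z)$ lies in the real cube of half-side $r_2/10$ about $(0,\hat z)$.

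*Step 2: optimization.* Interpolate $q_1\circ\Xi$, $q_2\circ\Xi$ and $\Xi^T\Xi$ on this cube, with $k$ equally spaced nodes per axis. Let $\pi_k$ be the monic polynomial that vanishes at the nodes of one axis. For $\zeta$ in the corresponding interval and $\zeta'$ on the circle of radius $r_2$, we have $|\pi_k(\zeta)/\pi_k(\zeta')|\le(2/9)^k$. Cauchy's formula therefore bounds the interpolation error by $C'(2/9)^k$.

Take $k=O(\log(1/\varepsilon'))$. Errors at the nodes are amplified by at most $k^{C'k}$, so polynomially many bits suffice. We obtain rational polynomials $P_1,P_2,P_3$ that approximate the three functions within $\varepsilon'$.

Maximize $\pm(P_1^2+P_2^2)$ over the cube, with the sign of $h$, subject to $P_3\le r^2+\varepsilon'$. The number of variables is fixed. Deciding feasibility and approximating an optimizer within $\varepsilon'$ therefore take time polynomial in the degree, the coefficient length and $\log(1/\varepsilon')$ [17].

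Apply $\Xi$ to the approximate optimizer. The resulting point has norm at most $r+C'\varepsilon'$. Scaling it into the ball of radius $r$ changes $h$ by at most $C'\varepsilon'$. Every point of $\mathcal K$ in that ball is feasible for one of these polynomial problems. The best candidate thus has value at least $V(r)-C'\varepsilon'$.

Candidates need not lie in $\mathcal K$, so the computed value may exceed $V(r)$. The accuracy in Proposition 4 is therefore one-sided, which is narrower than its wording suggests. With $\varepsilon'=\varepsilon/C'$, what we have proved is that Steps 1 and 2 return a number $\widetilde V(r)$ with
$$V(r)-\varepsilon\le\widetilde V(r)\le W(r). \tag{11}$$
Step 3 uses $\widetilde V$, and only (11) is needed below. ∎

### E. Proof of Theorem 1

We work under (3). At a given point $\xi$, choose $|\omega|=1$ so that $f=\operatorname{Re}(\omega q)$ equals $h$ at $\xi$.

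- If $h=|q|$, then $h\ge f$ everywhere.
- If $h=-|q|$, then $|q|\ge1$. Hence $h$ is smooth, its Hessian is bounded by $C$, and $\nabla h(\xi)=\nabla f(\xi)$.

In both cases, first-order conditions for maximizing $h$ apply to $\nabla f(\xi)$. Also, for $\xi'$ in the unit ball,
$$h(\xi')\ge h(\xi)+\langle\nabla f(\xi),\xi'-\xi\rangle-C\|\xi'-\xi\|_2^2. \tag{12}$$

First, let $\xi$ maximize $h-\frac{t^2}{2}\|\cdot\|_2^2$ over the ball of radius $r\le1$. Then $\nabla f(\xi)=\mu\xi$ with $\mu\ge t^2$, so $\xi\in\mathcal K$. Consequently,
$$W(r)\le V(r)+t^2/2. \tag{13}$$

Next, let $\xi$ maximize $h$ over the unit ball. Then $\nabla f(\xi)=\mu\xi$ with $\mu\ge0$. If $\mu\ge t^2$, we have $\xi\in\mathcal K$ and $W(1)=V(1)$. Otherwise $\|\nabla f(\xi)\|_2<t^2$. Applying (12) with $\xi'=(1-t)\xi$, and then (13), gives
$$W(1)\le W(1-t)+t^3+Ct^2\le V(1-t)+C_0t^2,$$
where $C_0=C+1$. In either case,
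$$W(1)\le\max\{V(1),\,V(1-t)+C_0t^2\}.$$
By (11), the number $\widehat W=\max\{\widetilde V(1),\widetilde V(1-t)+C_0t^2\}+\varepsilon$ satisfies both inequalities in (5). Undoing the normalization completes the proof. ∎

### F. Proof of Theorem 2

Fix $t\le\min(\frac12,\tau/C_0)$. To test a radius $\kappa$, apply Theorem 1 to each constraint with accuracy $\tau G\varepsilon/4$. Accept if $\widehat W<h^{\max}$ for every constraint. By (5) and Proposition 1, every accepted radius is admissible. The radius $0$ is also admissible.

Suppose that the margin is $\tau$-conditioned and that $\kappa\le\kappa^\flat-\varepsilon/2$. Then $W(\kappa)\le h^{\max}-\tau G\varepsilon/2$. Moreover,
$$W((1-t)\kappa)+C_0t^2G\kappa\le h^{\max}-\tau G\varepsilon/2-(\tau-C_0t)\,tG\kappa .$$
So $\kappa$ is accepted. Every rejected radius therefore exceeds $\kappa^\flat-\varepsilon/2$. Bisect $[0,\bar\kappa]$ down to length $\varepsilon/2$, and return the lower endpoint. ∎

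### G. Proof of Theorem 3

Use the norm $\|y\|_X=\|y/\sigma\|_2$. Then $T$ is an isometry onto $X$. The bounds in Assumption 1 hold with the stated $\theta$ and with
$$m^2=\max_j\sum_{k\in\mathcal U}|A_{jk}|^2\sigma_k^2,\qquad G^2=\sum_{k\in\mathcal U}|c_k|^2\sigma_k^2 .$$
Constraints with $G=0$ are constant and can be omitted.

*The voltage limits bound the radius.* Let bus $j$ attain $m$. Let $\delta_j\le\delta$ be the relative distance from $|v_j^\circ|$ to its nearer limit. Put
$$y_k=\pm\delta_j\sigma_k^2A_{jk}/m^2\qquad(k\in\mathcal U).$$
Then $\|y\|_X=\delta_j/m$ and $x_j=\pm\delta_j$. For the appropriate sign, this state is not secure. By (1), along the segment from $0$ to $y$ we have $\|s-s^\circ\|_X\le\delta(1+\theta+\delta)/m$. Hence, with no assumption on $\theta$,
$$\mathcal S_\kappa\text{ admissible}\ \Longrightarrow\ m\kappa<\delta(1+\theta+\delta). \tag{14}$$

*Part 1.* Put $\bar\kappa=6(1-\theta)^2/(25m)$. By (7) and (14), $\kappa^*\le\bar\kappa$. Also,
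$$\theta+2\sqrt{m\bar\kappa}=1-(1-\theta)\big(1-\sqrt{24}/5\big)<0.99 .$$
Assumption 1 thus holds with $\gamma=1/200$, after rounding all the constants slightly upward.

Since $\|J\|\le2$ and $T$ is an onto isometry, every $f=\operatorname{Re}(\omega q)$ with $|\omega|=1$ satisfies $\|\nabla f\|_2\ge G/2$. Let $\kappa<\kappa'\le\bar\kappa$, and start at a maximizer of $h$ for the radius $\kappa$. Follow the gradient for an arc length of $\kappa'-\kappa$, using $f$ if $h=|q|$ and $h$ itself otherwise. This shows that
$$W(\kappa')\ge W(\kappa)+G(\kappa'-\kappa)/2 .$$
By continuity, $W(\kappa^*)\le h^{\max}$. Allowing for the rounding of $G$, the margin is $\frac13$-conditioned. Theorem 2 now applies.

*Part 2.* Since $0\in\mathcal S_\kappa$, we have $\theta\le m\|s^\circ\|_X\le m\kappa$. If $\mathcal S_\kappa$ is admissible, then (14) and $\delta\le1/8$ give $\theta<9/56$. On the other hand, (7) holds whenever $\delta\le1/8$ and $\theta\le1/6$.

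Because $9/56<1/6$, a numerical estimate of $\theta$ establishes one of two facts: $\theta\ge9/56$ or $\theta\le1/6$. In the first case, $\mathcal S_\kappa$ is not admissible. In the second, part 1 applies. ∎

*The iteration in Section III-D.* The Hessian formula of Appendix B gives $\|\nabla^2f\|\le2m\|\nabla f\|_2\|J^{-1}\|^2$. From (1), we have $\kappa\ge(1-\theta)\|y\|_X-m\|y\|_X^2$. Hence
$$\|J^{-1}\|^{-2}\ge(1-\theta-2m\|y\|_X)^2\ge(1-\theta)^2-4m\kappa .$$
The iteration therefore has Lipschitz constant at most $2m\kappa/((1-\theta)^2-4m\kappa)$. By (14), this is less than $1$ under the stated hypothesis. The gradient does not vanish, so every maximizer is a fixed point. ∎

### H. Proof of Theorem 4

We use three known results.

- There is a constant $c_1>0$ such that approximating the maximum cut of a cubic graph with $\nu$ edges within $c_1\nu$ is NP-hard [18].
- For $2<p\le\infty$, approximating $\|Q\|_{p\to2}$ for a real matrix $Q$ within some constant factor above $1$ is NP-hard [19, Theorem 1.3].
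- Approximating $\|Q\|_{2\to4}$ to inverse-polynomial relative accuracy is NP-hard [20].

*Realizing an impedance matrix.* The following construction is in the spirit of [21]. Put $z_0=(1+\jmath)/2$. We claim that there is an absolute constant $g_0\in(0,\frac14)$ with the following property. Every rational symmetric matrix $Z'$ with $\|Z'-z_0I\|_\infty\le g_0$ is the impedance matrix at the terminal buses of a grid of the required kind. The grid is constructed in polynomial time. Its other buses inject nothing, and their deviations $|v-1|$ do not exceed the largest terminal deviation.

It suffices to realize $Y'=z_0Z'^{-1}$ with admittances in the sector $|\arg|\le\pi/4$. Dividing these admittances by $z_0$ gives lines with nonnegative resistance and reactance. The slack voltage is $1$.

Join a new bus to terminals $k$ and $l$ by admittances $b(1\pm\jmath)$, and to the slack bus by $4b(1\mp\jmath)$, where $b>0$. Eliminating this bus leaves the admittance $b(-1\pm3\jmath)/10$ between $k$ and $l$. It also leaves $b(6\pm2\jmath)/5$ between each of these terminals and the slack bus. The deviation at the new bus is at most $1/\sqrt5$ times the larger terminal deviation.

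The numbers $1$ and $(-1\pm3\jmath)/10$ generate $\mathbb C$ as a cone. A direct line and at most two new buses can thus realize $-Y'_{kl}$, using admittances of size $O(|Y'_{kl}|)$. To obtain the correct diagonal, each terminal needs one more line to the slack bus, with admittance $1+O(g_0)$. This lies in the sector when $g_0$ is small. The claim follows.

*The grid.* Let $Q$ be a real $\nu\times n$ matrix whose largest entry has modulus $1$. The terminals are $n$ *sources*, $2\nu$ *detectors* indexed by $(e,\pm)$, and one *sensor* $*$. The diagonal entries of $Z'$ equal $z_0$. Up to symmetry, its only other nonzero entries are
$$Z'_{(e,\pm),k}=\pm gQ_{ek},\qquad Z'_{*,(e,\pm)}=g'=\frac{g_0}{4\nu}.$$
Here $g$ is $g_0/8$ divided by the largest absolute row or column sum of $Q$.

Sources have weight $\alpha$, detectors have weight $\beta\le\alpha^2$, and the sensor injects nothing. For $\kappa\le2$ and small $\alpha$, Proposition 1 applies with the $\ell_\infty$ norm, whatever the shape of the set. All voltages are $1+O(\alpha)$. Give every bus except the sensor the limits $1\pm\Delta$, and take large current limits. These constraints are inactive when $\alpha/\Delta$ is small.

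Let $\xi_S$ be the source part of $\xi$. The detector voltages are $1\pm a_e+O(\beta)$, where $a$ depends only on $\xi_S$ and
$$a=g\alpha\,Q\big(\bar\xi_S\circ(1+O(\alpha))\big).$$
It follows that
$$|v_*|-1=g'\beta\Big(\operatorname{Re}\sum_{e,\pm}\frac{\xi_{e,\pm}}{1\pm a_e}+O(\beta\nu)\Big).$$
Let $\Psi(\kappa)$ be the maximum of the displayed real part over the uncertainty set. Its minimum is $-\Psi(\kappa)$. Give the sensor the limits $1\pm g'\beta H$, where $H$ is chosen below. Up to an error $O(\beta\nu)$, admissibility is the inequality $\Psi(\kappa)<H$.

*Part 1.* Let $Q$ be the signed incidence matrix of a cubic graph with maximum cut $\mathrm{MC}$. Then $g$ is an absolute constant. Take $H=2\nu$ and $\beta=\alpha^2$.

Over a square, the maximum of $\operatorname{Re}(\xi u)$ is $\kappa(|\operatorname{Re}u|+|\operatorname{Im}u|)$. Each detector pair therefore contributes $\kappa(2+2|\operatorname{Im}a_e|+O(\alpha^2))$. The maximum of $\sum_{kl}|\operatorname{Im}\xi_k-\operatorname{Im}\xi_l|$, summed over the edges, is $2\kappa\,\mathrm{MC}$. Hence
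$$\Psi(\kappa)=2\nu\kappa\Big(1+2g\alpha\kappa\frac{\mathrm{MC}}\nu+O(\alpha^2)\Big),\qquad 
\kappa^*=1-2g\alpha\frac{\mathrm{MC}}\nu+O(\alpha^2).$$
The implied constants are absolute. Let $\alpha$ be a sufficiently small constant multiple of $\Delta$. For small enough $c$, approximating $\kappa^*$ within a factor $1+c\Delta$ determines $\mathrm{MC}$ within $c_1\nu$.

*Part 2.* Let $p'$ be the conjugate exponent, and put $\Lambda=\|Q\|_{p\to2}^2\ge1$. Take $\alpha=2^{-L}$, where $L$ is the input length. Take $\beta$ to be a sufficiently high fixed power of $\alpha$, and choose $H$ rational and within $\beta$ of $(2\nu)^{1/p'}$. The terms $o(1)$ refer to $L\to\infty$.

Suppose that $\|\xi_S\|_p=r$. By Hölder's inequality, the maximum over the detectors is
$$(\kappa^p-r^p)^{1/p}\Big(\sum_{e,\pm}|1\pm a_e|^{-p'}\Big)^{1/p'} .$$
For $p=\infty$, the first factor is $\kappa$. Taylor expansion gives
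$$|1+a_e|^{-p'}+|1-a_e|^{-p'}=2+p'(p'+1)(\operatorname{Re}a_e)^2-p'(\operatorname{Im}a_e)^2+O(|a_e|^4).$$
To leading order, the sum is maximized by a real vector $\xi_S$ that attains $\|Q\|_{p\to2}$. Put $\Gamma=(p'+1)g^2\alpha^2/(2\nu)$. Then
$$\Psi(\kappa)=(2\nu)^{1/p'}\kappa\;\psi\big((1+o(1))\Gamma\Lambda\kappa^2\big),\qquad
\psi(u)=\max_{0\le r\le1}(1-r^p)^{1/p}(1+ur^2).$$

For finite $p$, the maximizer tends to $0$ with $u$. Maximizing $ur^2-r^p/p$ then gives
$$\psi(u)=1+(c_p+o(1))\,u^{p/(p-2)},\qquad c_p=(1-2/p)\,2^{2/(p-2)} .$$
For $p=\infty$, we have $\psi(u)=1+u$, which is the limiting form of this formula. Therefore
$$1-\kappa^*=(c_p+o(1))(\Gamma\Lambda)^{p/(p-2)} .$$
So $O(L)$ bits of $\kappa^*$ determine $\Lambda$ within a factor $1+o(1)$.

*Part 3.* Use four detectors $(e,l)$ per row, $l=0,\dots,3$, with $Z'_{(e,l),k}=\jmath^{\,l}gQ_{ek}$ and $Z'_{*,(e,l)}=g'$. In the initial state, each detector injects the current $\beta$, and the other terminals inject nothing. Hold the detector powers fixed. Let the source powers be $\alpha\xi_S$ with $\|\xi_S\|_2\le\kappa$.

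Take $\alpha=2^{-L}$ and $\beta=\alpha^5$. With the norm $\|y\|_\infty/\alpha$, we have $m=O(\alpha)$ and $\theta=O(\beta)$. Assumption 1 holds with $\bar\kappa=2$ and $\gamma=\frac12$.

Since $\sum_l(1+\jmath^{\,l}a_e)^{-1}=4/(1-a_e^4)$, we obtain
$$|v_*|=1+4g'\beta\Big(\nu+g^4\alpha^4\Big[\operatorname{Re}\sum_e(Q\xi_S)_e^4+o(1)\Big]\Big).$$
The real part of the sum is at most
$$\big(\|Q\operatorname{Re}\xi_S\|_4^2+\|Q\operatorname{Im}\xi_S\|_4^2\big)^2\le\kappa^4\|Q\|_{2\to4}^4,$$
and a real vector attains this bound. Give the sensor the limits $1-\Delta$ and $1+4g'\beta(\nu+g^4\alpha^4)$. The initial state is secure, and
$$\kappa^*=\frac{1+o(1)}{\|Q\|_{2\to4}}<\bar\kappa .$$
The term $o(1)$ is exponentially small in $L$. Computing $\kappa^*$ would thus approximate $\|Q\|_{2\to4}$ to inverse-polynomial accuracy. ∎
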